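# Affine Bayesian Heuristics by a Change of Scale

Claude

*Autonomous unpublished manuscript*

Rahimian and Jadbabaie showed that agents who keep reusing their first Bayesian update follow an affine rule, when their signals come from an exponential family and their priors are conjugate. Their proof imports its analytic content from the Diaconis–Ylvisaker formula for posterior means. We give a short proof that includes this content. A change of scale shows that a certain integral, taken about an arbitrary center, equals the dimension of the parameter space. Subtracting the identities for two centers proves in one step that the posterior mean exists and has the required value. No rate of decay and no separate bound on the gradient of the density are needed.

The theorem requires a boundary condition that its printed statement omits. The condition holds in the Diaconis–Ylvisaker setting. We prove the theorem under a weaker form of it, and show separately that this form is necessary for every non-degenerate family.

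*Key words*: social learning; Bayesian heuristics; DeGroot model; conjugate priors; exponential families; log-concave densities

**1. Introduction.** When Francis Galton collected the entries of a competition to guess the weight of an ox, he could decide at leisure how to combine them [6]. The members of a deliberating group must do so as they go, each hearing only a few of the others. Models of their behavior commonly assume a linear rule, and one would like to see clearly why probabilistic reasoning should produce such a rule.

**1.1. Linear rules in social learning.** DeGroot [2] proposed repeated weighted averaging as a model of group agreement. Fully Bayesian deliberation, in contrast, is computationally hard in general [7]. DeMarzo, Vayanos and Zwiebel [3] connect the two for Gaussian signals: the weights are rational in the first round and are never revised. Rahimian and Jadbabaie [11] call such a frozen update a *Bayesian heuristic*. Their main result [11, Theorem 1] computes it for exponential families, and their analysis of consensus and efficiency starts from that formula.

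**1.2. Linear posterior means.** The difficulty in that result lies in one fact: a conjugate density $p=e^{-V}$ has an integrable gradient whose integral is zero. Jewell [8, 9] studied the resulting linearity, and the boundary conditions it requires, in credibility theory. Diaconis and Ylvisaker [4, Theorem 2] proved it in every dimension when the parameter ranges over the whole natural parameter space and that space is open. This is the result invoked in [11]. Müller-Funk and Pukelsheim [10] computed the bias that can appear in non-regular families.

The shortest earlier proof of this fact that we know is by Cordero-Erausquin and Klartag [1, Lemma 4], who treat log-concave densities in general. They also show that $\int x\cdot\nabla V\,p$ is at most the dimension [1, Lemma 5]. Fradelizi, Gozlan and Zugmeyer [5, Lemma 4.2] prove equality. These last two arguments apply the divergence theorem on smooth convex bodies, and use the vanishing of $\int\nabla p$ to move the origin.

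**1.3. Our contribution.** We reverse this order. The dimension identity follows directly from a change of scale, about any center, and the statement about $\nabla p$ then follows by subtraction. Section 2 sets out the model. Section 3 states the theorem and compares the proofs, and Section 4 explains why a boundary condition is unavoidable. The entire proof of the theorem is in Appendix A. Appendix B concerns only the necessity of the condition.

**2. The model.** We use the model of [11]. There are $n$ agents, and agent $i$ observes the actions of a set $\mathcal N_i$ of agents that includes herself. The unknown state $\theta$ enters only through its natural parameter $x=\eta(\theta)$, which ranges over a nonempty open set $\Omega_\theta\subset\mathbb R^k$. We work with $x$ throughout.

**2.1. Signals, beliefs and rewards.** The sample space carries a $\sigma$-finite measure $\mathcal G$, a statistic $\xi$ with values in $\mathbb R^k$, and a weight $h\ge0$. Put

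$$\gamma(x)=\log\int h(s)e^{x\cdot\xi(s)}\,\mathcal G(ds),\qquad \Omega_\eta=\{\gamma<\infty\},\qquad \Omega=\operatorname{int}\Omega_\eta .$$

The model requires $\Omega_\theta\subset\Omega_\eta$, so $\Omega_\theta\subset\Omega$. The function $\gamma$ is convex by Hölder's inequality. It is smooth on $\Omega$, since a Laplace transform can be differentiated under the integral in the interior of its domain.

ASSUMPTION 1 (**Exponential family structure**).

(i) *Given $x\in\Omega_\theta$, all samples are independent. Agent $i$ receives $n_i$ samples $\mathbf s_{i,r}$ from the probability density $h_i(s)e^{\sigma_i x\cdot\xi(s)-\delta_i\gamma(x)}$, where $\sigma_i,\delta_i>0$.*

(ii) *Her prior is the conjugate belief with parameters $(\alpha_i,\beta_i)$. The conjugate belief with parameters $\alpha\in\mathbb R^k$ and $\beta>0$ is the probability density on $\Omega_\theta$ proportional to $e^{\alpha\cdot x-\beta\gamma(x)}$, whenever this function is integrable.*

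(iii) *Her utility for an action $a\in\mathbb R^k$ is $-|a-m_i(x)|^2$, where $m_i(x)=\mathbb E_x\,\xi(\mathbf s_{i,1})$.*

Here $h_i$ collects the factors of the likelihood in [11, (3)] that do not depend on the state, and $h_i=h$ when $\sigma_i=\delta_i=1$. Priors, likelihoods and utilities are common knowledge.

**2.2. Repeating the first update.** If $m_i$ has mean $\bar m$ under a belief, the expected gain from playing $\bar m$ instead of $a$ is $|a-\bar m|^2$. The optimal action is therefore $\bar m$, as in [11]. This comparison remains meaningful when $m_i$ has infinite variance.

Agent $i$ chooses $\mathbf a_{i,0}$ optimally given her samples. She then sees $\mathbf a_{j,0}$ for $j\in\mathcal N_i$ and chooses $\mathbf a_{i,1}$ optimally. The formula $\mathbf a_{i,1}=f_i(\mathbf a_{j,0}:j\in\mathcal N_i)$ is her Bayesian heuristic, and she applies the same formula in all later rounds. Identities between actions are understood almost surely.

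**3. Affine action updates.** We first state the boundary condition.

ASSUMPTION 2 (**No truncation**).

(i) *The set $\Omega\setminus\Omega_\theta$ has Lebesgue measure zero.*

(ii) *The function equal to $e^{-\gamma}$ on $\Omega$ and to zero elsewhere is continuous along almost every ray from each point of $\Omega$.*

Both parts hold when $\Omega_\theta=\Omega_\eta$, which is the setting of [4] and of the Gaussian and Poisson examples in [11]. Indeed, $\Omega_\eta$ is then open, so $\gamma=\infty$ on its boundary, and Fatou's lemma gives $\gamma(x)\to\infty$ as $x$ approaches a boundary point.

THEOREM 1 (**Affine action updates** [11]). *Under Assumptions 1 and 2, the posterior means defining $\mathbf a_{i,0}$ and $\mathbf a_{i,1}$ exist. For every agent $i$ and every $t\ge1$,*

$$\mathbf a_{i,t}=\sum_{j\in\mathcal N_i}T_{ij}\,\mathbf a_{j,t-1}+\epsilon_i, \tag{1}$$

*where, with $B_i=\beta_i+\sum_{j\in\mathcal N_i}n_j\delta_j$,*

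$$T_{ij}=\frac{\delta_i\sigma_j\,(n_j+\beta_j/\delta_j)}{\sigma_iB_i},\qquad \epsilon_i=-\frac{\delta_i}{\sigma_iB_i}\sum_{j\in\mathcal N_i\setminus\{i\}}\alpha_j .$$

The proof shows that every conjugate belief $p=e^{-V}$ satisfies

$$\int_\Omega (x-z)\cdot\nabla V(x)\,p(x)\,dx=k\qquad\text{for all }z\in\Omega. \tag{2}$$

Since the right side does not depend on $z$, the mean of $\nabla V=\beta\nabla\gamma-\alpha$ exists and is zero. This deduction imitates a classical argument about polytopes. Cutting a polytope into cones gives the same volume for every interior apex, so the facet normals, weighted by area, sum to zero.

REMARK 1 (**What is saved**). The proof of [1, Lemma 4] has four stages:

1. It quotes the theorem that $V$ grows at least linearly.
2. It uses unimodality to bound the variation of $p$ on each coordinate line by twice its maximum there.
3. It applies the growth criterion to a partial infimum of $V$, to show that these maxima are integrable.
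4. With integrability established, it integrates along the lines again to obtain the value zero.

Our proof needs only that $p$ is bounded and tends to zero, and one midpoint inequality gives both. A single exact computation then replaces stages 2–4. We borrow the tangent inequality that justifies this computation from the proof of [1, Lemma 5]. The final step, in which an agent recovers her neighbors' statistics from their actions, follows [11].

**4. The role of the boundary.** As printed, [11, Theorem 1] allows $\Omega_\theta$ to be any open subset of $\Omega_\eta$. In that generality it is false.

EXAMPLE 1 (**Gaussian signals with a bounded mean**). Two agents observe each other, and each receives one $N(x,1)$ signal, so that $n_i=\sigma_i=\delta_i=1$. Take $\Omega_\theta=(0,1)$, $\alpha_i=4$ and $\beta_i=1$. Every posterior mean of $x$ lies in $(0,1)$. Yet (1) would give $\mathbf a_{1,1}=(2\mathbf a_{1,0}+2\mathbf a_{2,0}-4)/3<0$.

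Call the family *non-degenerate* if $\xi$ is not confined to an affine hyperplane, up to a null set of $h\,d\mathcal G$. Among these families, Assumption 2 excludes only those for which the printed theorem fails.

THEOREM 2 (**Necessity of the boundary condition**). *Consider a non-degenerate family and two agents who satisfy Assumption 1 with $n_i=\sigma_i=\delta_i=1$ and observe each other. If (1) holds at $t=1$ for every choice of conjugate priors, then Assumption 2 holds.*

**5. Conclusions.** Bayes' rule adds the parameters of conjugate beliefs, and an optimal action is a fixed multiple of the ratio of those parameters. Together these facts make the Bayesian heuristic affine. The second follows from the way Lebesgue measure scales, provided that beliefs vanish at the edge of the parameter space. When the parameter space is truncated, the affine formula fails even though the priors remain conjugate.

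## Appendix A: Proof of Theorem 1.

LEMMA 1 (**Mean of the gradient**). *Let $V$ be a convex $C^1$ function on an open convex set $\Omega\subset\mathbb R^k$. Let $p=e^{-V}$ on $\Omega$ and $p=0$ elsewhere. Suppose that $p$ is a probability density and is continuous along almost every ray from each point of $\Omega$. Then $p\nabla V$ is integrable on $\Omega$ and its integral is zero.*

*Proof.* Convexity gives $\sqrt{p(x)p(y)}\le p\big(\frac{x+y}2\big)$. Integrating over $y$ in a fixed ball $D\subset\Omega$ yields

$$\sqrt{p(x)}\int_D\sqrt p\;\le\;2^k\int_{(x+D)/2}p .$$

Hence $p$ is bounded and tends to zero at infinity.

Fix $z\in\Omega$. Let $g_z(x)=(x-z)\cdot\nabla V(x)\,p(x)$ on $\Omega$, and $g_z=0$ elsewhere. The negative part of $g_z$ is integrable, because

$$(x-z)\cdot\nabla V(x)\ge V(x)-V(z)\ge\inf V-V(z)>-\infty .$$

We may therefore apply Tonelli's theorem to the positive and negative parts and subtract. The substitution $x=z+ty$ gives

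$$\int_{\mathbb R^k}\int_1^\infty g_z(z+ty)\,\frac{dt}t\,dy=\int_1^\infty\frac{dt}{t^{k+1}}\int g_z=\frac1k\int g_z . \tag{3}$$

While $z+ty\in\Omega$, we have $g_z(z+ty)/t=-\frac{d}{dt}p(z+ty)$. For almost every $y$, $p$ tends to zero as the ray reaches $\partial\Omega$ or infinity, and a ray that leaves $\Omega$ does not return. So the inner integral in (3) is $p(z+y)$, and the left side is $1$.

Thus $g_z$ is integrable with integral $k$, which is (2). For $z,z'\in\Omega$, the difference $g_z-g_{z'}=(z'-z)\cdot p\nabla V$ is then integrable with integral zero. The vectors $z'-z$ span $\mathbb R^k$. $\square$

*Proof of Theorem 1.* Differentiating $\int h_ie^{\sigma_ix\cdot\xi}\,d\mathcal G=e^{\delta_i\gamma(x)}$ on $\Omega_\theta$ gives $m_i=(\delta_i/\sigma_i)\nabla\gamma$. By Assumption 2, Lemma 1 applies to any conjugate belief, with $V=\beta\gamma-\alpha\cdot x+\text{const}$. It shows that $\nabla\gamma$ has mean $\alpha/\beta$. Under this belief, the optimal action $a$ of agent $i$ therefore satisfies

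$$\frac{\sigma_i}{\delta_i}\,\beta\,a=\alpha. \tag{4}$$

Put $\mathbf S_j=\sigma_j\sum_r\xi(\mathbf s_{j,r})$. The likelihood of agent $j$'s samples is proportional to $e^{\mathbf S_j\cdot x-n_j\delta_j\gamma(x)}$, so conditioning on them adds $(\mathbf S_j,n_j\delta_j)$ to the parameters of a conjugate belief. The posterior is almost surely proper, since the marginal density of the samples is finite almost everywhere. By (4),

$$\frac{\sigma_j}{\delta_j}(\beta_j+n_j\delta_j)\,\mathbf a_{j,0}=\alpha_j+\mathbf S_j. \tag{5}$$

Hence agent $i$ knows $\mathbf S_j$ for every $j\in\mathcal N_i$ at time one. Her posterior given all the samples in $\mathcal N_i$ depends only on these statistics, so by the tower property it is her actual posterior. Applying (4) to it and then using (5),

$$\frac{\sigma_i}{\delta_i}B_i\,\mathbf a_{i,1}=\alpha_i+\sum_{j\in\mathcal N_i}\mathbf S_j=\sum_{j\in\mathcal N_i}\frac{\sigma_j}{\delta_j}(\beta_j+n_j\delta_j)\,\mathbf a_{j,0}-\sum_{j\in\mathcal N_i\setminus\{i\}}\alpha_j .$$

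This is (1) at $t=1$, and the heuristic repeats it at all later times. $\square$

## Appendix B: Proof of Theorem 2.

We use the uniqueness theorem for Laplace transforms: a signed measure on $\mathbb R^k$ is zero if its transform converges absolutely and vanishes on a nonempty open set. It suffices that this holds almost everywhere on that set, because the region of absolute convergence is convex and the transform is continuous in its interior. The last step below is related to Rotem's characterization of essentially continuous log-concave densities by weak differentiability [12, Remark 3.3].

*The boundary term.* Drop the continuity hypothesis from Lemma 1. For $y\neq0$ with $z+y\in\Omega$, let $e_z(y)\ge0$ be the limit of $p(z+ty)$ as the ray reaches $\partial\Omega$ or infinity. This limit exists by convexity. Set $e_z(y)=0$ otherwise. The inner integral in (3) is now $p(z+y)-e_z(y)$, so

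$$\int g_z=k\Big(1-\int e_z\Big)\le k. \tag{6}$$

In particular, $g_z$ and $p\nabla V$ are still integrable.

Let $C$ be the interior of the convex hull of the support of $\xi$. It is nonempty by non-degeneracy. For $c\in C$, the convex hull of finitely many support points contains a ball of some radius $2\varepsilon$ about $c$. The $\varepsilon$-balls about these points have positive mass, so $\gamma(x)\ge c\cdot x+\varepsilon|x|-\text{const}$. Together with the previous paragraph, this gives

$$\int_\Omega(1+|\nabla\gamma|)\,e^{\alpha\cdot x-\beta\gamma}\,dx<\infty\qquad\text{whenever }\beta>0,\ \alpha/\beta\in C. \tag{7}$$

*The time-zero action.* Take $\beta_1=\beta_2=1$ and $\alpha_1,\alpha_2\in C$. Put $\mathbf Y=2\mathbf a_{2,0}-\alpha_2$, a function of $\mathbf S_2$ that does not depend on $\alpha_1$. Equation (1) reads $\mathbf Y=3\mathbf a_{1,1}-2\mathbf a_{1,0}$. Under the prior of agent 1, both of her actions are conditional expectations of the integrable vector $\nabla\gamma$. Hence $\mathbf Y$ is integrable, and

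$$\int_{\Omega_\theta}\big(\mathbb E_x\mathbf Y-\nabla\gamma(x)\big)e^{\alpha_1\cdot x-\gamma(x)}\,dx=0\qquad\text{for all }\alpha_1\in C .$$

By uniqueness, $\mathbb E_x\mathbf Y=\nabla\gamma(x)=\mathbb E_x\mathbf S_2$ for almost every $x\in\Omega_\theta$. Since $e^{\gamma(x)}\mathbb E_x(\mathbf Y-\mathbf S_2)$ is also a Laplace transform, $\mathbf Y=\mathbf S_2$ almost surely. In other words,

$$\int_{\Omega_\theta}(2\nabla\gamma-\alpha)\,e^{\alpha\cdot x-2\gamma}\,dx=0 \tag{8}$$

holds almost surely at $\alpha=\alpha_2+\mathbf S_2$.

Choose a value $s$ of $\mathbf S_2$, in its support, for which this holds for all rational $\alpha_2\in C$. By (7), the left side of (8) is holomorphic in $\alpha$ on $2C+\mathrm i\mathbb R^k$. It vanishes on a dense subset of the real open set $C+s\subset2C$, so it vanishes identically.

*The two conditions.* Fix $\alpha\in2C$, and normalize $V=2\gamma-\alpha\cdot x+\text{const}$ so that $p=e^{-V}$ has integral one on $\Omega$. Then

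$$\int_{\Omega_\theta}(\nabla V-\mathrm i\omega)\,e^{\mathrm i\omega\cdot x}\,p\,dx=0\qquad\text{for all }\omega\in\mathbb R^k. \tag{9}$$

By uniqueness of Fourier transforms, $p\mathbb 1_{\Omega_\theta}$ has distributional gradient $-p\nabla V\,\mathbb 1_{\Omega_\theta}$. Multiplying by the smooth function $e^V$ shows that $\mathbb 1_{\Omega_\theta}$ has zero gradient on the connected set $\Omega$. It therefore equals one almost everywhere on $\Omega$, which is part (i) of Assumption 2.

At $\omega=0$, equation (9) gives $\int p\nabla V=0$. Its divergence in $\omega$ at zero, which (7) allows us to take under the integral, gives $\int x\cdot\nabla V\,p=k$. Hence $\int g_z=k$ for every $z\in\Omega$, and (6) forces $e_z=0$ almost everywhere. This is part (ii). $\square$
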